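\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tw}{\mathrel{|}\joinrel\sim}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\At}{\mathcal{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\up}[1]{{\uparrow_{#1}}}
\newcommand{\Wit}[1]{\ensuremath{(\mathbf{Wit}_{#1})}}
\newcommand{\DRM}{\ensuremath{(\Diamond\mathbf{RM})}}
\newcommand{\nm}[1]{\textup{(\textbf{#1})}}

\title{Standpoint Logics with Ranked Beliefs:\\ A Representation Theorem and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

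\begin{abstract}
Defeasible Restricted Standpoint Logic (DRSL) places the conditionals of Kraus, Lehmann and Magidor (KLM) under standpoint modalities. Leisegang, Meyer and Rudolph recently gave finitely many rule schemes that characterise, over finite vocabularies, the theories of standpoint structures built from preferential interpretations. We extend their theorem to arbitrary vocabularies and determine exactly when the interpretations can be taken to be ranked. The answer consists of a modal form of rational monotonicity and an infinite sequence of new postulates. We then prove a dichotomy. Take any class of finite preferential choice functions that includes the ranked ones and is closed under isomorphism and restriction. Finitely many rule schemes characterise the theories of structures built from this class, over all finite vocabularies, if and only if the class excludes nothing. Finally, for ranked structures over $m\geq 2$ atoms, we show that postulates with at most $2^m-2$ conditionals in their premises suffice, and that no system of postulates sound over all finite vocabularies can lower this number.
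\end{abstract}

\section{Introduction}

\emph{Standpoint logic}, due to G\'omez \'Alvarez and Rudolph \cite{GR21}, lets one knowledge base record the views of several parties who need not agree. A standpoint $s$ is interpreted by a set of precisifications, and $\Box_s\phi$ and $\Diamond_s\phi$ say that $\phi$ holds in all of them and in some of them, respectively. In \emph{Defeasible Restricted Standpoint Logic} (DRSL) \cite{LMR24,LMR26}, the views in question are conditionals $\alpha\tw\beta$ (``if $\alpha$, then typically $\beta$'') in the sense of Kraus, Lehmann and Magidor (KLM) \cite{KLM90}. Each precisification then carries a plausibility ordering. The following example shows that it matters which orderings are allowed.

\begin{example}\label{ex:intro}
The doctors of a hospital $H$ agree that a patient who has a cold, flu or measles typically does not have measles:
\[\Box_H\big((\mathit{flu}\vee\mathit{cold}\vee\mathit{measles})\tw\neg\mathit{measles}\big).\]
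They do not all accept $(\mathit{flu}\vee\mathit{measles})\tw\neg\mathit{measles}$. Suppose that each doctor ranks situations on a single scale of plausibility. A doctor who rejects the second conditional finds measles at least as plausible as flu. Since she accepts the first, she must find a cold more plausible than both. Therefore
\[\Diamond_H\big((\mathit{cold}\vee\mathit{flu})\tw\neg\mathit{flu}\big).\]
For arbitrary preferential interpretations this conclusion can fail. As we shall see in Example~\ref{ex:three}, it can fail even if rational monotonicity holds under every diamond.
\end{example}

The main theorem of Leisegang, Meyer and Rudolph \cite[Theorem~2]{LMR26} says that, over a finite vocabulary, the theories of preferential standpoint structures are the satisfiable sets closed under a finite list of rule schemes. It is the standpoint counterpart of the representation theorem of \cite{KLM90}. However, the non-monotonic entailment relations defined for DRSL in \cite{LMR24,LMR26}, among them rational and lexicographic closure, use \emph{ranked} interpretations, and the theorem does not say which theories these produce. We answer this question, and show that the finiteness of their list is peculiar to the unrestricted semantics. Our results are the following.

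\begin{enumerate}
\item Over vocabularies of any cardinality, we characterise the theories of both preferential and ranked standpoint structures (Theorem~\ref{thm:rep}). The ranked case is the standpoint counterpart of the theorem of Lehmann and Magidor \cite{LM92}. It needs a sequence of \emph{witness postulates}, the first of which underlies Example~\ref{ex:intro}.
\item We consider all classes of finite choice functions that lie between the ranked and the preferential ones and are closed under isomorphism and restriction. Only the full preferential class has a representation theorem with finitely many rule schemes that covers all finite vocabularies (Theorem~\ref{thm:dich}). This rules out such a theorem for ranked, disjunctive, negation rational and injective interpretations.
\item For ranked structures over $m\geq2$ atoms, exactly $2^m-2$ conditionals are needed in the premises of a postulate, if the postulates are to be sound over all finite vocabularies (Theorem~\ref{thm:exact}). The witness postulates attain this bound.
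\end{enumerate}

Section~\ref{sec:prelim} recalls what we need about conditionals and choice functions. Section~\ref{sec:rep} presents DRSL, the postulates and the representation theorem. Section~\ref{sec:size} contains the dichotomy and the exact bound, and Section~\ref{sec:related} discusses earlier work and concludes. Full proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\At$ be a set of atoms, of any cardinality, and let $\Val=2^{\At}$ be the set of valuations. Boolean formulas may contain $\top$ and $\bot$. A \emph{conditional} is an expression $\alpha\tw\beta$ in which $\alpha$ and $\beta$ are Boolean.

\begin{definition}[\cite{KLM90,LM92}]
A \emph{preferential interpretation} $\I=(W,l,<)$ consists of a non-empty set $W$ of states, a labelling $l:W\to\Val$ and a strict partial order $<$ on $W$ that is \emph{smooth}: for every $\alpha$, each $\alpha$-state (a state whose label satisfies $\alpha$) is a minimal $\alpha$-state or lies above one. It is \emph{ranked} if there is a map $r$ from $W$ to a totally ordered set such that $w<w'$ iff $r(w)<r(w')$. We write $\I\Vdash\alpha\tw\beta$ if every minimal $\alpha$-state is a $\beta$-state, and $\Th(\I)$ for the set of conditionals that $\I$ satisfies.
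\end{definition}

We write rules in the form ``premises $\Rightarrow$ alternative conclusions''. A set \emph{satisfies} a rule if, whenever it contains all premises of an instance, it contains at least one of the conclusions. A \emph{preferential relation} is a set of conditionals satisfying the six KLM postulates:
\[
\begin{array}{ll@{\qquad}ll}
\nm{Ref}& \Rightarrow\alpha\tw\alpha &
\nm{And}& \alpha\tw\beta,\ \alpha\tw\gamma\Rightarrow\alpha\tw\beta\wedge\gamma\\
\nm{LLE}& \alpha\tw\gamma\Rightarrow\beta\tw\gamma\quad(\alpha\equiv\beta)&
\nm{Or}& \alpha\tw\gamma,\ \beta\tw\gamma\Rightarrow\alpha\vee\beta\tw\gamma\\
\nm{RW}& \gamma\tw\alpha\Rightarrow\gamma\tw\beta\quad(\alpha\vDash\beta)&
\nm{CM}& \alpha\tw\beta,\ \alpha\tw\gamma\Rightarrow\alpha\wedge\beta\tw\gamma.
\end{array}
\]
It is \emph{consistent} if it omits $\top\tw\bot$, and \emph{rational} if it also satisfies rational monotonicity:
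\[\nm{RM}\quad \alpha\tw\gamma\ \Rightarrow\ \alpha\wedge\beta\tw\gamma\ \text{ or }\ \alpha\tw\neg\beta.\]

\begin{theorem}[\cite{KLM90} and {\cite[Theorem~5]{LM92}}]\label{thm:klm}
The sets $\Th(\I)$ with $\I$ preferential are exactly the consistent preferential relations. Those with $\I$ ranked are exactly the consistent rational relations, and for finite $\At$ the ranked interpretation can be chosen finite.
\end{theorem}

We use the familiar abbreviation $\alpha\lhd\beta$ for $(\alpha\vee\beta)\tw\neg\beta$. In a ranked interpretation, let $r(\alpha)$ be the rank of the minimal $\alpha$-states, or a new greatest value $\infty$ if there are no $\alpha$-states. Then $r(\alpha\vee\beta)=\min(r(\alpha),r(\beta))$, and
\begin{equation}\label{eq:lhd}
\I\Vdash\alpha\lhd\beta\quad\text{iff}\quad r(\alpha)<r(\beta)\ \text{ or }\ r(\beta)=\infty.
\end{equation}

For finite $\At$ it is convenient to work with choice functions, as in \cite{AM81,Leh01}.

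\begin{definition}
A \emph{(preferential) choice function} on a finite set $V$ is a map $\mu:2^V\to2^V$ such that, for all $X,Y\subseteq V$:
\begin{itemize}
\item[(C1)] $\mu(X)\subseteq X$;
\item[(C2)] if $X\subseteq Y$, then $\mu(Y)\cap X\subseteq\mu(X)$;
\item[(C3)] if $\mu(Y)\subseteq X\subseteq Y$, then $\mu(X)=\mu(Y)$.
\end{itemize}
We write $\lambda\leq\mu$ if $\lambda(X)\subseteq\mu(X)$ for all $X$, and $\mu|_U$ for the restriction of $\mu$ to the subsets of $U$. A set $U$ is \emph{$b$-maximal} for $\mu$ if $b\in\mu(U)$ and $b\notin\mu(Y)$ for every $Y\supsetneq U$.
\end{definition}

Restrictions and pointwise unions of choice functions are plainly choice functions. When $\At$ is finite, we let a set of valuations stand for a formula that defines it. The next lemma is standard.

\begin{lemma}\label{lem:choice}
Let $\At$ be finite. The condition ``$X\tw Y\in E$ iff $\mu(X)\subseteq Y$'' defines an order-reversing bijection between preferential relations $E$ and choice functions $\mu$ on $\Val$. In particular, $X\lhd Y\in E$ iff $Y\cap\mu(X\cup Y)=\emptyset$.
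\end{lemma}

A \emph{ranking function} on $V$ is a map $\kappa:V\to\mathbb{N}\cup\{\infty\}$ with at least one finite value. We put $\kappa(X)=\min_{w\in X}\kappa(w)$, with $\kappa(\emptyset)=\infty$, and
\[\mu_\kappa(X)=\{w\in X\mid\kappa(w)=\kappa(X)<\infty\},\qquad \up{\kappa}w=\{v\in V\mid\kappa(v)\geq\kappa(w)\}.\]
Each $\mu_\kappa$ is a choice function. For finite $\At$, the consistent rational relations correspond exactly to the functions $\mu_\kappa$ on $\Val$: in a finite ranked interpretation, give each valuation the least rank of a state that it labels. We need two further elementary facts. The second is a form of the shelling property of the convex geometries associated with choice functions \cite{Kos99}.

\begin{lemma}\label{lem:peel}
Let $\mu$ be a choice function on $V$.
\begin{enumerate}
\item[(a)] For a ranking function $\kappa$, we have $\mu_\kappa\leq\mu$ iff $w\in\mu(\up{\kappa}w)$ for every $w$ of finite rank.
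\item[(b)] If $U$ is $b$-maximal for $\mu$, then every $B\subseteq V\setminus U$ can be listed as $a^1,\dots,a^q$ so that $a^k\in\mu(U\cup\{a^k,\dots,a^q\})$ for all $k$.
\end{enumerate}
\end{lemma}

\section{Ranked Beliefs in Standpoint Logics}\label{sec:rep}

We take the syntax and semantics of DRSL from \cite{LMR24,LMR26}, except that vocabularies may be infinite.

\begin{definition}
A \emph{vocabulary} $(\At,\St)$ consists of a set of atoms and a set of standpoint symbols. The \emph{formulas} over it are given by
\[\phi::=\alpha\tw\beta\ \mid\ \phi\wedge\phi\ \mid\ \Box_s\phi\ \mid\ \Diamond_s\phi,\]
where $s\in\St\cup\{*\}$. A \emph{statement} is a formula or a \emph{sharpening} $s\preceq t$, with $s,t\in\St\cup\{*\}$.
\end{definition}

We disregard the order, bracketing and repetition of conjuncts, and read the empty conjunction as $\top\tw\top$. A formula is \emph{modal} if it has the form $\Box_s\phi$ or $\Diamond_s\phi$.

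\begin{definition}
A \emph{preferential standpoint structure} $M=(\Pi,\sigma,\tau)$ has a set $\Pi$ of precisifications, a non-empty set $\sigma(s)\subseteq\Pi$ for each $s\in\St\cup\{*\}$, with $\sigma(*)=\Pi$, and a preferential interpretation $\tau(\pi)$ for each $\pi\in\Pi$. It is \emph{ranked} if every $\tau(\pi)$ is ranked. Satisfaction is defined by:
\begin{itemize}
\item $M,\pi\Vdash\alpha\tw\beta$ iff $\tau(\pi)\Vdash\alpha\tw\beta$;
\item $M,\pi\Vdash\phi\wedge\psi$ iff both conjuncts hold at $\pi$;
\item $M,\pi\Vdash\Box_s\phi$ iff $\phi$ holds at every member of $\sigma(s)$;
\item $M,\pi\Vdash\Diamond_s\phi$ iff $\phi$ holds at some member of $\sigma(s)$.
\end{itemize}
We write $M\Vdash\phi$ if $\phi$ holds at every $\pi\in\Pi$, and $M\Vdash s\preceq t$ if $\sigma(s)\subseteq\sigma(t)$. The \emph{theory} $\Th(M)$ is the set of statements that $M$ satisfies.
\end{definition}

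Our interpretations are non-empty by definition, as is required for satisfiability in \cite{LMR26}. Figure~\ref{fig:base} is a condensed version of the postulates of that paper. We have added \nm{Con}, a rule without conclusions, which takes the place of their semantic hypothesis of satisfiability.

\begin{figure}[ht]
\small
\[
\begin{array}{ll@{\qquad}ll}
\nm{U}&\phi\Leftrightarrow\Box_*\phi&
\nm{D}&\Box_s\phi\Rightarrow\Diamond_s\phi\\[2pt]
\nm{$\Box$-Dist}&\Box_s\phi,\ \Box_s\psi\Leftrightarrow\Box_s(\phi\wedge\psi)&
\nm{$\Diamond$-Dist}&\Diamond_s(\phi\wedge\psi)\Rightarrow\Diamond_s\phi\\[2pt]
\nm{K}&\Box_s\phi,\ \Diamond_s\psi\Rightarrow\Diamond_s(\phi\wedge\psi)&
\nm{Con}&\Diamond_s(\top\tw\bot)\Rightarrow\\[2pt]
\nm{45.a}&\#_t\phi\Rightarrow\Box_s\#_t\phi&
\nm{45.b}&\Diamond_s\#_t\phi\Rightarrow\#_t\phi\\[2pt]
\nm{P.a}&s\preceq t,\ \Box_t\phi\Rightarrow\Box_s\phi&
\nm{P.b}&s\preceq t,\ \Diamond_s\phi\Rightarrow\Diamond_t\phi
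\end{array}
\]
\[
\begin{array}{ll}
(\preceq)&\Rightarrow s\preceq s\qquad\quad\Rightarrow s\preceq *\qquad\quad s\preceq t,\ t\preceq t'\Rightarrow s\preceq t'\\[2pt]
\nm{KLM.a}&\Box_sc_1,\dots,\Box_sc_k\Rightarrow\Box_sc\\[2pt]
\nm{KLM.b}&\Diamond_s(c_1\wedge\dots\wedge c_k\wedge\phi)\Rightarrow\Diamond_s(c\wedge c_1\wedge\dots\wedge c_k\wedge\phi)
\end{array}
\]
\caption{Preferential postulates. Here $\#\in\{\Box,\Diamond\}$, and $c_1,\dots,c_k\Rightarrow c$ is any instance of a KLM postulate, so $k\leq2$. The sign $\Leftrightarrow$ means that all statements on the left belong to the set iff the one on the right does.}\label{fig:base}
\end{figure}

Figure~\ref{fig:rank} contains the additional postulates for ranked structures. The first applies rational monotonicity inside one precisification. The witness postulates generalise Example~\ref{ex:intro}. If $\gamma\lhd\beta$ is not unequivocal, then some precisification witnesses this, and the unequivocal beliefs of $s$ force that precisification to hold $n$ further beliefs together.

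\begin{figure}[ht]
\small
\[
\begin{array}{ll}
\DRM&\Diamond_s\big((\alpha\tw\gamma)\wedge\phi\big)\ \Rightarrow\ \Diamond_s\big((\alpha\wedge\beta\tw\gamma)\wedge\phi\big)\ \text{ or }\ \Diamond_s\big((\alpha\tw\neg\beta)\wedge\phi\big)\\[8pt]
\Wit{n}&\Box_s\big((\gamma\vee\alpha_1)\lhd\beta\big),\dots,\Box_s\big((\gamma\vee\alpha_k)\lhd\beta\big),\ \Box_s(\gamma\lhd\delta_1),\dots,\Box_s(\gamma\lhd\delta_l)\\[4pt]
&\displaystyle\qquad\Rightarrow\ \Box_s(\gamma\lhd\beta)\ \text{ or }\ \Diamond_s\Big(\bigwedge_{i=1}^k(\alpha_i\lhd\gamma)\wedge\bigwedge_{i=1}^l(\beta\lhd\delta_i)\Big)
\end{array}
\]
\caption{Ranked postulates. In \Wit{n} we have $n\geq1$, $k,l\geq0$ and $k+l=n$.}\label{fig:rank}
\end{figure}

\begin{definition}
A set $\A$ of statements is \emph{preferentially closed} if it satisfies the postulates in Figure~\ref{fig:base}. It is \emph{rank-closed} if it also satisfies \DRM{} and \Wit{n} for all $n\geq1$.
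\end{definition}

Since premises may be repeated, \Wit{n+1} implies \Wit{n}. We first record soundness.

\begin{lemma}\label{lem:sound}
The theory of a preferential standpoint structure is preferentially closed, and the theory of a ranked one is rank-closed.
\end{lemma}

\begin{example}\label{ex:three}
Let $a$, $u$ and $b$ be the valuations in which only \textit{cold}, only \textit{flu} and only \textit{measles} is true, respectively, and treat all other valuations as impossible. Define two choice functions on $V=\{a,u,b\}$. Let $\mu(V)=\{a,u\}$ and $\mu(X)=X$ for $X\neq V$. Let $\nu$ be given by the ranking with $a$ and $u$ at rank $0$ and $b$ at rank $1$. Take a structure with two precisifications, both in $\sigma(H)$, that realise $\mu$ and $\nu$.

Since $\nu\leq\mu$, any formula true at the first precisification is true at the second, which is ranked. So the theory satisfies \DRM. It contains $\Box_H((\mathit{flu}\vee\mathit{cold})\lhd\mathit{measles})$, but neither $\Box_H(\mathit{flu}\lhd\mathit{measles})$ nor $\Diamond_H(\mathit{cold}\lhd\mathit{flu})$. It therefore violates \Wit{1}, and is not the theory of a ranked structure.
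\end{example}

We turn to completeness. The next two lemmas adapt the normal form and the maximal sets of conjuncts used in \cite{LMR26}.

\begin{lemma}\label{lem:nf}
Two preferentially closed sets are equal if they contain the same sharpenings, the same formulas $\Box_sc$ with $c$ a conditional, and the same formulas $\Diamond_s\bigwedge\Gamma$ with $\Gamma$ a finite set of conditionals.
\end{lemma}

\begin{definition}
Let $\A$ be preferentially closed, and let $\A_s$ be the set of conditionals $c$ with $\Box_sc\in\A$. A set $E$ of conditionals is \emph{$s$-possible} if $\Diamond_s\bigwedge\Gamma\in\A$ for every finite $\Gamma\subseteq E$. It is \emph{$s$-admissible} if it is an $s$-possible preferential relation that includes $\A_s$.
\end{definition}

The $s$-admissible relations are the candidates for the beliefs held at a precisification of $s$. They are consistent by \nm{Con}.

\begin{lemma}\label{lem:max}
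Let $\A$ be preferentially closed. Then $\A_s$ is $s$-admissible. Every $s$-possible set is included in a maximal one, and every maximal $s$-possible set is $s$-admissible. If $\A$ satisfies \DRM, then every maximal $s$-possible set is rational.
\end{lemma}

Thus \DRM{} supplies ranked witnesses for the diamonds in $\A$. The difficulty lies in refuting the boxes that are \emph{not} in $\A$. In the preferential case a single precisification with beliefs $\A_s$ refutes them all. This is no longer available, because $\A_s$ need not be rational. Nor can we use an arbitrary rational extension of $\A_s$, because it may make new diamonds true. We need a rational relation lying between $\A_s$ and an $s$-possible set. The following interpolation lemma provides one.

\begin{lemma}\label{lem:interp}
Let $\mu$ be a choice function on $V$, let $U$ be $b$-maximal for $\mu$, and put $Z=U\setminus\mu(U)$. Let $\kappa$ be a ranking function with $\mu_\kappa\leq\mu$ that satisfies, in the sense of \eqref{eq:lhd}, both $\{b\}\lhd Z$ and $\{a\}\lhd U$ for all $a\in V\setminus U$. Then there is a ranking function $r$ with $\mu_\kappa\leq\mu_r\leq\mu$ and $b\in\mu_r(U)$.
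\end{lemma}

For finite $\At$, the witness postulates yield a suitable $\kappa$. Compactness then covers infinite $\At$.

\begin{lemma}\label{lem:omit}
Let $\A$ be rank-closed. For every conditional $c\notin\A_s$, there is a rational $s$-admissible relation that omits $c$. If $|\At|=m$ with $2\leq m<\infty$, the only witness postulate needed for this is \Wit{2^m-2}.
\end{lemma}

Using the admissible relations as precisifications, we arrive at the representation theorem.

\begin{theorem}\label{thm:rep}
Let $\A$ be a set of statements over an arbitrary vocabulary $(\At,\St)$.
\begin{enumerate}
\item $\A$ is the theory of a preferential standpoint structure iff it is preferentially closed.
\item $\A$ is the theory of a ranked standpoint structure iff it is rank-closed.
\item If $|\At|=m$ with $2\leq m<\infty$, then $\A$ is the theory of a ranked standpoint structure iff it is preferentially closed and satisfies \DRM{} and \Wit{2^m-2}.
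\end{enumerate}
If the vocabulary is finite, the structures can be chosen with finitely many precisifications.
\end{theorem}

For finite vocabularies, part~1 is the theorem of \cite{LMR26} in our presentation, and our proof of that part follows their plan.

\section{The Size of Postulates}\label{sec:size}

In the propositional setting, a single postulate takes us from preferential to ranked interpretations, whereas Theorem~\ref{thm:rep} uses infinitely many. To show that this is unavoidable we need a general notion of postulate. It must allow variables for whole formulas, since a variable such as $\phi$ in \nm{KLM.b} can stand for any number of conditionals. Throughout this section vocabularies are finite, and are drawn from fixed infinite supplies of atoms and standpoint symbols.

\begin{definition}
A \emph{pattern} is built like a statement, except that \emph{placeholders} $\xi_1,\xi_2,\dots$ may occur in place of subformulas. A \emph{postulate} $\Phi\Rightarrow\Psi$ is a pair of finite sets of patterns. Its \emph{weight} is the number of distinct conditionals occurring in $\Phi$. Its \emph{instances} arise by uniformly substituting formulas for placeholders. A set $\A$ of statements over a vocabulary \emph{satisfies} the postulate if every instance over that vocabulary whose premises all lie in $\A$ has a conclusion in $\A$.
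\end{definition}

By a \emph{rule scheme} we mean a finite list of premises and alternative conclusions, written with variables for standpoints, Boolean formulas and DRSL formulas, and subject to arbitrary side conditions on the first two kinds of variable. Filling in those two kinds in all permitted ways turns a scheme into a set of postulates of bounded weight. The schemes in Figure~\ref{fig:base} have weight at most $2$, \DRM{} has weight $1$, and \Wit{n} has weight at most $n$. A bound on the weight does not limit the number of postulates, their conclusions, or the formulas substituted for placeholders.

\subsection{Classes Between Ranked and Preferential Interpretations}\label{sub:dich}

A choice function on a non-empty finite set is \emph{proper} if it maps non-empty sets to non-empty sets. It is \emph{ranked} if it equals $\mu_\kappa$ for some $\kappa$ with only finite values.

Let $\I$ be an interpretation, $\mu$ the choice function of $\Th(\I)$, and $V$ the set of valuations that label a state of $\I$. Then $\mu(X)$ is the set of labels of the minimal $X$-states. Hence $\mu(X)=\mu(X\cap V)$, and $\mu|_V$ is proper. We call $\mu|_V$ the \emph{core} of $\I$. Conversely, every proper choice function $\lambda$ on a set $V\subseteq\Val$ is the core of some interpretation, by Lemma~\ref{lem:choice} and Theorem~\ref{thm:klm} applied to $X\mapsto\lambda(X\cap V)$.

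\begin{definition}
A class $\C$ of proper choice functions is \emph{hereditary} if it is closed under isomorphism and under restriction to non-empty subsets. A \emph{$\C$-structure} is a preferential standpoint structure whose interpretations all have their cores in $\C$. A postulate is \emph{sound for $\C$} if the theory of every $\C$-structure, over every finite vocabulary, satisfies it. A set of postulates \emph{characterises $\C$} over a vocabulary if the sets of statements over that vocabulary that satisfy them are exactly the theories of $\C$-structures.
\end{definition}

If $\C$ is the class of ranked choice functions, the theories of $\C$-structures are those of ranked standpoint structures.

A \emph{chain} is a finite, possibly empty, totally ordered set. Given a proper choice function $\lambda$ on $V$ and a chain $T$ disjoint from $V$, we define $T\oplus\lambda$ on $T\cup V$ by placing $T$ below $V$:
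\[(T\oplus\lambda)(X)=\begin{cases}\{\min(X\cap T)\}&\text{if }X\cap T\neq\emptyset,\\ \lambda(X)&\text{otherwise.}\end{cases}\]
This is again a proper choice function, and it is ranked if $\lambda$ is. Our lower bounds all come from the following configuration.

\begin{definition}
An \emph{obstruction} for $\C$ consists of proper choice functions $\nu\leq\mu\leq\rho$ on a set $V$, together with $b\in U\subseteq V$, such that:
\begin{itemize}
\item[(O1)] $T\oplus\nu$ and $T\oplus\rho$ belong to $\C$ for every chain $T$;
\item[(O2)] no $\lambda\in\C$ on $V$ satisfies $\nu\leq\lambda\leq\mu$ and $b\in\lambda(U)$;
\item[(O3)] $U$ is $b$-maximal for $\mu$;
\item[(O4)] $\rho|_U=\mu|_U$.
\end{itemize}
\end{definition}

One should think of $\mu$ as the unequivocal beliefs of a standpoint and of $\nu$ as its strongest possible beliefs. By (O2), no member of $\C$ is compatible with both and witnesses that $U\lhd\{b\}$ is not unequivocal. The function $\rho$ comes close, since it departs from $\mu$ only on sets that reach outside $U$.

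\begin{lemma}\label{lem:obs}
Let $\C$ be hereditary. If $\C$ contains every ranked choice function but not every proper choice function, then it has an obstruction.
\end{lemma}

We now replace $V\setminus U$ by $n$ copies of itself. This gives $n$ near-witnesses, one for each copy, and they can be arranged so that any one unequivocal conditional rules out at most one of them. A postulate with fewer than $n$ conditionals in its premises then cannot detect that all of them fail.

\begin{lemma}\label{lem:blow}
Let $\C$ be hereditary with an obstruction as above, and let $n\geq2$. Over every finite vocabulary with $2^{|\At|}\geq|U|+n\,|V\setminus U|$, there is a preferential standpoint structure $M_n$ such that:
\begin{enumerate}
\item $\Th(M_n)$ is not the theory of a $\C$-structure;
\item $\Th(M_n)$ satisfies every postulate of weight less than $n$ that is sound for $\C$.
\end{enumerate}
\end{lemma}

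\begin{theorem}\label{thm:dich}
Let $\C$ be a hereditary class that contains every ranked choice function. The following are equivalent.
\begin{enumerate}
\item $\C$ is the class of all proper choice functions.
\item Some finite set of rule schemes characterises $\C$ over all finite vocabularies.
\item Some set of postulates of bounded weight characterises $\C$ over all finite vocabularies.
\end{enumerate}
\end{theorem}

The theorem applies to the usual weakenings of rankedness \cite{LM92,Fre93}. An interpretation is \emph{injective} if its labelling is. We call it \emph{disjunctive} or \emph{negation rational} if its theory satisfies, respectively,
\[\alpha\vee\beta\tw\gamma\ \Rightarrow\ \alpha\tw\gamma\text{ or }\beta\tw\gamma,\qquad\qquad\alpha\tw\gamma\ \Rightarrow\ \alpha\wedge\beta\tw\gamma\text{ or }\alpha\wedge\neg\beta\tw\gamma.\]

\begin{corollary}\label{cor:classes}
Fix one of the properties ranked, disjunctive, negation rational and injective. No finite set of rule schemes characterises, over all finite vocabularies, the theories of standpoint structures whose interpretations all have that property.
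\end{corollary}

\subsection{The Exact Bound for Ranked Structures}\label{sub:exact}

For the ranked class, Example~\ref{ex:three} gives an obstruction with $|U|=2$ and $|V\setminus U|=1$. The structure $M_n$ then needs only $n+2$ valuations, and the resulting lower bound meets the upper bound of Theorem~\ref{thm:rep}.

\begin{theorem}\label{thm:exact}
Fix a finite vocabulary with $m\geq2$ atoms, and let $\mathcal{R}$ be the class of ranked choice functions.
\begin{enumerate}
\item Some set of postulates that are sound for $\mathcal{R}$ and have weight at most $k$ characterises $\mathcal{R}$ over this vocabulary iff $k\geq2^m-2$.
\item For $2\leq n\leq2^m-2$, there is a preferentially closed set over this vocabulary that satisfies \DRM{} and \Wit{n-1} but not \Wit{n}.
\end{enumerate}
\end{theorem}

\section{Related Work and Conclusions}\label{sec:related}

DRSL and ranked standpoint structures were introduced by Leisegang, Meyer and Rudolph \cite{LMR24} in order to define rational closure for standpoints. The closest work to ours is their later paper \cite{LMR26}, from which we have taken the preferential postulates, the use of maximal sets of jointly possible conditionals, and the shape of the canonical structure. Leisegang, Meyer and Varzinczak \cite{LMV25,LMV26} study a different logic, in which the precisifications themselves are ordered, and Gorczyca and Stra{\ss} \cite{GS26} combine standpoints with the non-monotonic logic S4F. We know of no earlier representation theorem for ranked standpoint structures.

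In decision theory, Giarlotta and Greco \cite{GG13} characterise the pairs of binary relations that arise as the intersection and the union of a family of total preorders, using mixed transitivity and completeness conditions. Carpentiere, Giarlotta and Watson \cite{CGW23} consider iterated intersections and unions. The witness postulates play a similar role to those mixed conditions. However, DRSL compares sets of valuations and can assert that several comparisons hold in one and the same ordering, and for this language Theorem~\ref{thm:dich} excludes a finite list of schemes. The witness postulates can also be seen as disjunction-free consequences of Dunn's axiom $\Box(\phi\vee\psi)\to\Box\phi\vee\Diamond\psi$ for positive modal logic \cite{Dun95}, which DRSL cannot express. Boolean combinations of conditionals over ranked interpretations, without standpoints, are studied by Paterson-Jones, Casini and Meyer \cite{PCM20}.

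We have characterised the theories of ranked standpoint structures over arbitrary vocabularies, and shown that the postulates have optimal weight over each finite vocabulary with at least two atoms. We have also shown that, among hereditary classes containing the ranked choice functions, only the full preferential class admits finitely many rule schemes. We have not given explicit postulates for the intermediate classes, and the dichotomy says nothing about classes that are not hereditary or that omit some ranked choice function.

\appendix

\section{Proofs of Results in Section \ref{sec:prelim}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:choice}}]
Let $E$ be a preferential relation. By \nm{LLE} and \nm{RW}, membership in $E$ depends only on the sets of valuations involved. Put $\mu(X)=\bigcap\{Y\mid X\tw Y\in E\}$. By \nm{Ref}, \nm{And} and \nm{RW}, we have $X\tw Y\in E$ iff $\mu(X)\subseteq Y$, and (C1) holds. If $X\subseteq Y$, then both $X$ and $Y\setminus X$ have $\mu(X)\cup(Y\setminus X)$ as a consequent in $E$. So does $Y$, by \nm{Or}, which gives (C2). If $\mu(Y)\subseteq X\subseteq Y$, then \nm{CM} gives $\mu(X)\subseteq\mu(Y)$ and (C2) gives the reverse inclusion. This is (C3).

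Conversely, the relation defined by a choice function clearly satisfies \nm{LLE}, \nm{RW} and \nm{And}. Conditions (C1) and (C3) give \nm{Ref} and \nm{CM}. Conditions (C1) and (C2) give $\mu(X\cup Y)\subseteq\mu(X)\cup\mu(Y)$, and hence \nm{Or}. The two constructions are mutually inverse and reverse the order.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:peel}}]
(a) If $w$ has finite rank, then $w\in\mu_\kappa(\up{\kappa}w)$, so the condition is necessary. Conversely, let $w\in\mu_\kappa(X)$. Then $w$ has finite rank and $w\in X\subseteq\up{\kappa}w$, so the condition and (C2) give $w\in\mu(X)$.

(b) Let $B\neq\emptyset$. If $\mu(U\cup B)\subseteq U$, then (C3) gives $\mu(U\cup B)=\mu(U)\ni b$, contrary to $b$-maximality. So there is $a^1\in B\cap\mu(U\cup B)$. Continue with $B\setminus\{a^1\}$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:rep}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sound}}]
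The truth value of a modal formula is the same at all precisifications, which gives \nm{45.a} and \nm{45.b}. Postulate \nm{U} holds because $\sigma(*)=\Pi$, and \nm{D} because $\sigma(s)\neq\emptyset$. The distribution rules, \nm{K}, \nm{P.a}, \nm{P.b} and $(\preceq)$ are immediate from the definition of satisfaction. Each $\Th(\tau(\pi))$ is a consistent preferential relation. This gives \nm{Con}. It also gives \nm{KLM.a} and \nm{KLM.b}, by applying the KLM postulate at every member of $\sigma(s)$ and at a witness of the premise, respectively.

Now let $M$ be ranked. Then \DRM{} follows by applying \nm{RM} at a witness of the premise. For \Wit{n}, suppose that the premises hold and that $\gamma\lhd\beta$ fails at $\pi\in\sigma(s)$. We use \eqref{eq:lhd} in $\tau(\pi)$. The failure means that $r(\beta)<\infty$ and $r(\beta)\leq r(\gamma)$. From $(\gamma\vee\alpha_i)\lhd\beta$ we get $\min(r(\gamma),r(\alpha_i))<r(\beta)$. Hence $r(\alpha_i)<r(\beta)\leq r(\gamma)$, and $\alpha_i\lhd\gamma$ holds. From $\gamma\lhd\delta_i$ we get $r(\delta_i)=\infty$ or $r(\beta)\leq r(\gamma)<r(\delta_i)$, so $\beta\lhd\delta_i$ holds. Thus $\pi$ witnesses the second conclusion.
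\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:nf}}]
By \nm{U}, it suffices to show that the two sets contain the same modal formulas. Let $\A$ be either set. For modal $\chi$, postulates \nm{45.a}, \nm{D} and \nm{45.b} give
\[\chi\in\A\quad\text{iff}\quad\Box_s\chi\in\A\quad\text{iff}\quad\Diamond_s\chi\in\A.\]
Write a formula $\phi$ as $c_1\wedge\dots\wedge c_k\wedge\chi_1\wedge\dots\wedge\chi_l$, with conditionals $c_i$ and modal formulas $\chi_j$.
\begin{itemize}
\item By \nm{$\Box$-Dist}, $\Box_s\phi\in\A$ iff all $\Box_sc_i$ and all $\chi_j$ are in $\A$.
\item If $k\geq1$, then by \nm{$\Diamond$-Dist} and \nm{K}, $\Diamond_s\phi\in\A$ iff $\Diamond_s(c_1\wedge\dots\wedge c_k)$ and all $\chi_j$ are in $\A$.
\item If $k=0$, then by \nm{$\Diamond$-Dist}, \nm{$\Box$-Dist} and \nm{D}, $\Diamond_s\phi\in\A$ iff all $\chi_j$ are in $\A$.
\end{itemize}
The claim follows by induction on modal depth.
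\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:max}}]
The set $\A_s$ is a preferential relation by \nm{KLM.a}, and it is $s$-possible by \nm{$\Box$-Dist} and \nm{D}. In particular $\Diamond_s(\top\tw\top)\in\A$. Together with \nm{$\Diamond$-Dist}, this shows that a finite set $\Gamma$ is $s$-possible iff $\Diamond_s\bigwedge\Gamma\in\A$. The union of a family of $s$-possible sets that is totally ordered by inclusion is $s$-possible, so Zorn's lemma gives maximal extensions.

Let $E$ be maximal. Then a conditional $c$ belongs to $E$ whenever $\Diamond_s(c\wedge\bigwedge\Gamma)\in\A$ for all finite $\Gamma\subseteq E$. For $c\in\A_s$ this condition holds by \nm{K}. If $c$ follows from members of $E$ by a KLM postulate, it holds by \nm{KLM.b} and \nm{$\Diamond$-Dist}. So $E$ is $s$-admissible.

Finally, assume \DRM. Suppose that $E$ contains $\alpha\tw\gamma$, but neither $c_1=(\alpha\wedge\beta\tw\gamma)$ nor $c_2=(\alpha\tw\neg\beta)$. By maximality there are finite $\Gamma_1,\Gamma_2\subseteq E$ with $\Diamond_s(c_i\wedge\bigwedge\Gamma_i)\notin\A$ for $i=1,2$. With $\phi=\bigwedge\Gamma_1\wedge\bigwedge\Gamma_2$, the premise of \DRM{} is in $\A$. By \nm{$\Diamond$-Dist} neither conclusion is, a contradiction.
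\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:interp}}]
Partition $V$ into four sets:
\begin{align*}
K&=\{a\in V\setminus U\mid\kappa(a)<\infty\},& B&=\{a\in V\setminus U\mid\kappa(a)=\infty\},\\
L&=\{w\in\mu(U)\mid\kappa(w)\leq\kappa(b)\},& H&=U\setminus L.
\end{align*}
Here $\kappa(b)=\infty$ is allowed, and $b\in L$ in any case. The hypotheses on $\kappa$ give two facts.
\begin{itemize}
\item[(F1)] Every member of $K$ has smaller $\kappa$-rank than every member of $U$, and if $\kappa(U)<\infty$ then $B=\emptyset$. This is trivial if $\kappa(U)=\infty$. Otherwise $\{a\}\lhd U$ gives $\kappa(a)<\kappa(U)$ for all $a\notin U$.
\item[(F2)] If $w\in H$ and $\kappa(w)<\infty$, then $\kappa(w)>\kappa(b)$, and so $w$ has greater $\kappa$-rank than every member of $L$. For $w\in\mu(U)$ this follows from the definition of $L$, and for $w\in Z$ it follows from $\{b\}\lhd Z$.
\end{itemize}
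List $B$ as $a^1,\dots,a^q$ according to Lemma~\ref{lem:peel}(b). Let $r$ be a ranking function that arranges $V$ from bottom to top as follows. First comes $K$, ordered as by $\kappa$. Next come $a^1,\dots,a^q$, each on a rank of its own, and then $L$ on a single finite rank. Last comes $H$, ordered as by $\kappa$, where exactly the members of $H$ with infinite $\kappa$-rank receive rank $\infty$. Then $\mu_r(U)=L\ni b$.

The elements $w$ of finite $r$-rank are of three kinds.
\begin{enumerate}
\item If $w\in K$, or $w\in H$ and $\kappa(w)<\infty$, then $\up{r}w=\up{\kappa}w$ by (F1) and (F2).
\item If $w=a^k$, then $\up{r}w=U\cup\{a^k,\dots,a^q\}$.
\item If $w\in L$, then $\up{r}w=U$.
\end{enumerate}
In each case $w\in\mu(\up{r}w)$. This follows, respectively, from $\mu_\kappa\leq\mu$, from the choice of the list, and from $L\subseteq\mu(U)$. Hence $\mu_r\leq\mu$ by Lemma~\ref{lem:peel}(a).

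Now let $\kappa(w)<\infty$. Then $w$ is of the first or third kind, so $r(w)<\infty$. Moreover $\up{\kappa}w\subseteq\up{r}w$: for the first kind we have equality, and for the third kind (F1) gives $\up{\kappa}w\subseteq U$. So $w\in\mu_r(\up{\kappa}w)$. Lemma~\ref{lem:peel}(a), applied to the choice function $\mu_r$, gives $\mu_\kappa\leq\mu_r$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:omit}}]
\emph{Case 1: $\At$ is finite, with $m$ atoms.} Let $\mu$ be the choice function of $\A_s$, and let $c$ be $X\tw Y$. As $c\notin\A_s$, there is $b\in\mu(X)\setminus Y$. Extend $X$ to a $b$-maximal set $U$, and put $Z=U\setminus\mu(U)$. Let $\Delta$ consist of the conditionals $\{a\}\lhd U$ for $a\in\Val\setminus U$, together with $\{b\}\lhd Z$ if $Z\neq\emptyset$. We claim that $\Delta$ is $s$-possible. We may assume that $\Delta\neq\emptyset$.

Suppose first that $\mu(U)=\{b\}$. For $a\notin U$, (C2) gives $\mu(U\cup\{a\})\cap U\subseteq\{b\}$, and $b$-maximality shows that this intersection is empty. So $\{a\}\lhd U\in\A_s$. Also $\{b\}\lhd Z\in\A_s$, because $\{b\}\cup Z=U$ and $Z\cap\mu(U)=\emptyset$. Thus $\Delta\subseteq\A_s$, and the claim holds.

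Suppose instead that $|\mu(U)|\geq2$. Take the witness postulate with $\gamma=U$ and $\beta=\{b\}$, with one formula $\alpha_i=\{a\}$ for each $a\notin U$, and with the single formula $\delta_1=Z$ if $Z\neq\emptyset$ and no $\delta_i$ otherwise. The number of its premises is at least $1$ and at most
\[|\Val\setminus U|+|Z|=2^m-|\mu(U)|\leq2^m-2,\]
so it follows from \Wit{2^m-2}. Its premises are in $\A$, since $b\notin\mu(U\cup\{a\})$ for $a\notin U$, and $Z\cap\mu(U)=\emptyset$. Its first conclusion is not in $\A$, since $b\in\mu(U)$. So its second conclusion $\Diamond_s\bigwedge\Delta$ is in $\A$, which proves the claim.

By Lemma~\ref{lem:max}, $\Delta$ is included in a rational $s$-admissible relation $E$. The choice function of $E$ is $\mu_\kappa$ for some ranking function $\kappa$, and $\mu_\kappa\leq\mu$ because $\A_s\subseteq E$. If $Z=\emptyset$, then $\kappa$ satisfies $\{b\}\lhd Z$ trivially. So Lemma~\ref{lem:interp} gives $r$ with $\mu_\kappa\leq\mu_r\leq\mu$ and $b\in\mu_r(U)$. The rational relation $E'$ of $\mu_r$ satisfies $\A_s\subseteq E'\subseteq E$, and is therefore $s$-admissible. By (C2) we have $b\in\mu_r(X)\setminus Y$, so $c\notin E'$.

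\emph{Case 2: $\At$ is infinite.} Take a propositional variable $x_d$ for each conditional $d$. Consider the following clauses:
\begin{itemize}
\item $\neg x_c$, and $x_d$ for each $d\in\A_s$;
\item the clause expressing each instance of a KLM postulate or of \nm{RM};
\item $\bigvee_{d\in\Gamma}\neg x_d$ for each finite $\Gamma$ with $\Diamond_s\bigwedge\Gamma\notin\A$.
\end{itemize}
The satisfying assignments are exactly the rational $s$-admissible relations that omit $c$. Given finitely many of the clauses, choose a finite $\At_0\subseteq\At$ that contains the atoms of $c$ and of all conditionals they mention. The statements of $\A$ over $(\At_0,\St)$ form a rank-closed set over that vocabulary, so Case~1 gives an assignment satisfying these clauses. By propositional compactness, all the clauses can be satisfied together.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rep}}]
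The implications from left to right are Lemma~\ref{lem:sound}. For the converses, let $\mathcal{E}_s$ be the set of all $s$-admissible relations in part~1, and the set of all rational $s$-admissible relations in parts~2 and~3. In each case:
\begin{itemize}
\item[(i)] every finite $s$-possible set is included in a member of $\mathcal{E}_s$, and in particular $\mathcal{E}_s\neq\emptyset$;
\item[(ii)] every conditional outside $\A_s$ is omitted by a member of $\mathcal{E}_s$.
\end{itemize}
Property (i) is given by Lemma~\ref{lem:max}. Property (ii) holds in part~1 because $\A_s\in\mathcal{E}_s$, and in the other parts by Lemma~\ref{lem:omit}.

Define $M=(\Pi,\sigma,\tau)$ by
\[\Pi=\{(t,E)\mid t\in\St\cup\{*\},\ E\in\mathcal{E}_t\},\qquad\sigma(s)=\{(t,E)\in\Pi\mid t\preceq s\in\A\},\]
and use Theorem~\ref{thm:klm} to choose $\tau(t,E)$ with theory $E$, ranked in parts~2 and~3. By $(\preceq)$ and (i), we have $\sigma(*)=\Pi$, and $\sigma(s)$ includes the non-empty set $\{s\}\times\mathcal{E}_s$. So $M$ is a standpoint structure. If the vocabulary is finite, so is $\Pi$, by Lemma~\ref{lem:choice}. By Lemmas~\ref{lem:sound} and~\ref{lem:nf}, it remains to compare $\Th(M)$ with $\A$ on three kinds of statement.

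\emph{Sharpenings.} If $s\preceq t\in\A$, then $\sigma(s)\subseteq\sigma(t)$ by transitivity. If $\sigma(s)\subseteq\sigma(t)$, then $\sigma(t)$ contains a pair $(s,E)$, so $s\preceq t\in\A$.

\emph{Boxes.} If $\Box_sc\in\A$ and $(t,E)\in\sigma(s)$, then $c\in\A_t\subseteq E$ by \nm{P.a}. So $M\Vdash\Box_sc$. If $\Box_sc\notin\A$, then by (ii) $c$ fails at some $(s,E)\in\sigma(s)$.

\emph{Diamonds.} If $\Diamond_s\bigwedge\Gamma\in\A$, then by (i) $\bigwedge\Gamma$ holds at some $(s,E)\in\sigma(s)$. If $\bigwedge\Gamma$ holds at $(t,E)\in\sigma(s)$, then $\Gamma\subseteq E$. Hence $\Diamond_t\bigwedge\Gamma\in\A$, and $\Diamond_s\bigwedge\Gamma\in\A$ by \nm{P.b}.
\end{proof}

\section{Proofs of Results in Section \ref{sec:size}}

\subsection{Section \ref{sub:dich}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:obs}}]
Call a proper choice function $\lambda$ \emph{stable} if $T\oplus\lambda\in\C$ for every chain $T$, and \emph{unstable} otherwise. Ranked choice functions are stable, and proper choice functions outside $\C$ are unstable. Fix a finite set $V$ that carries an unstable choice function, and let $\mu$ be $\leq$-maximal among the unstable choice functions on $V$.

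\emph{Choice of $\nu$.} As in the construction of rational closure \cite{LM92}, put $L_0=\mu(V)$ and $L_{i+1}=\mu(V\setminus(L_0\cup\dots\cup L_i))$. These sets exhaust $V$, since $\mu$ is proper. Give the members of $L_i$ rank $i$. By Lemma~\ref{lem:peel}(a), this yields a ranked, hence stable, choice function that is below $\mu$ and agrees with $\mu$ on the argument $V$. We may therefore choose $\nu$ to be $\leq$-maximal among the stable choice functions with
\[\nu\leq\mu\quad\text{and}\quad\nu(V)=\mu(V).\]

\emph{Choice of $b$ and $U$.} As $\nu\neq\mu$, there are $X\subseteq V$ and $b\in\mu(X)\setminus\nu(X)$. Extend $X$ to a set $U$ that is $b$-maximal for $\mu$. By (C2) for $\nu$, we have $b\notin\nu(U)$ and $b\notin\nu(V)=\mu(V)$.

\emph{Choice of $\rho$.} Put $\rho(Y)=\mu(Y\cap U)\cup(Y\setminus U)$. Properness, (C1) and (C2) are inherited from $\mu$. For (C3), suppose that $\rho(Y)\subseteq Y'\subseteq Y$. Then $Y'\setminus U=Y\setminus U$ and $\mu(Y\cap U)\subseteq Y'\cap U\subseteq Y\cap U$, so $\rho(Y')=\rho(Y)$. Clearly $\rho|_U=\mu|_U$, and $\mu\leq\rho$ by (C2). Since $b\in\rho(V)\setminus\mu(V)$, the maximality of $\mu$ shows that $\rho$ is stable.

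\emph{Adding a chain.} Consider a choice function $\lambda$ with $\nu\leq\lambda\leq\mu$ and $b\in\lambda(U)$. It is proper, it differs from $\nu$, and $\lambda(V)=\mu(V)$. So it is unstable by the maximality of $\nu$, and $T\oplus\lambda\notin\C$ for some chain $T$. Since $\C$ is hereditary, the same holds for every chain at least as long as $T$. There are only finitely many such $\lambda$, so a single chain $T_0$ satisfies $T_0\oplus\lambda\notin\C$ for all of them.

We claim that $T_0\oplus\nu\leq T_0\oplus\mu\leq T_0\oplus\rho$, together with $b$ and $U$, is an obstruction on $T_0\cup V$. Condition (O1) holds because $\nu$ and $\rho$ are stable and the concatenation of two chains is a chain. Condition (O3) holds because $b$ is never chosen from a set that meets $T_0$, and (O4) is unaffected by $T_0$. For (O2), any choice function between $T_0\oplus\nu$ and $T_0\oplus\mu$ agrees with both on the sets that meet $T_0$. It therefore equals $T_0\oplus\lambda$ for some $\lambda$ with $\nu\leq\lambda\leq\mu$. If it chooses $b$ from $U$, then it lies outside $\C$ by the choice of $T_0$.
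\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:blow}}]
\emph{Construction.} Using (O3), list $B=V\setminus U$ as $a^1,\dots,a^q$ according to Lemma~\ref{lem:peel}(b). Take disjoint copies $B_1,\dots,B_n$ of $B$, and regard
\[V_n=U\cup B_1\cup\dots\cup B_n\]
as a subset of $\Val$. Each $U\cup B_j$ is a copy of $V$, and we write $\nu^{j},\mu^{j},\rho^{j}$ for the corresponding copies of $\nu,\mu,\rho$. Let $T$ be the chain that lists $B_1,\dots,B_n$ one after another, each in the order $a^1,\dots,a^q$. Let $T_j$ be $T$ with $B_j$ removed. Define proper choice functions on $V_n$ by
\[\nu_j=T_j\oplus\nu^{j},\qquad\rho_j=T_j\oplus\rho^{j},\qquad\eta=T\oplus(\mu|_U),\qquad\theta=\eta\cup\nu_1\cup\dots\cup\nu_n,\]
where the union is pointwise. Then $\nu_j\leq\rho_j$, and $\nu_j,\rho_j\in\C$ by (O1). We need three more properties.
\begin{itemize}
\item[(P1)] The restriction of $\theta$ to $U\cup B_j$ is at most $\mu^{j}$.
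\item[(P2)] For each $X\subseteq V_n$, there is at most one $j$ with $\rho_j(X)\neq\eta(X)$.
\item[(P3)] For each $j$, we have $\theta\leq\rho_j\cup\nu_1\cup\dots\cup\nu_n$.
\end{itemize}

For (P1), let $X\subseteq U\cup B_j$. We have $\nu_j(X)=\nu^{j}(X)\subseteq\mu^{j}(X)$. If $X\subseteq U$, then $\eta(X)=\mu(X)$, and $\nu_i(X)=\nu(X)\subseteq\mu(X)$ for all $i$. Otherwise, $\eta$ and each $\nu_i$ with $i\neq j$ choose only the first member of $X\cap B_j$. Identify $U\cup B_j$ with $V$, and let this member be $a^k$. Then $X\subseteq U\cup\{a^k,\dots,a^q\}$, so $a^k\in\mu(X)$ by the choice of the list and (C2).

For (P2) and (P3), let $X\subseteq V_n$. If $X\subseteq U$, then $\rho_j(X)=\eta(X)$ for all $j$, by (O4). Otherwise, let the first member $x$ of $X\cap T$ lie in $B_i$. For every $j\neq i$, it is also the first member of $X\cap T_j$, so
\[\eta(X)=\{x\}=\rho_j(X)=\nu_j(X)\qquad(j\neq i).\]
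This proves (P2). Since $n\geq2$, some such $j$ exists, and (P3) follows as well.

Let $M=M_n$ have precisifications $0,1,\dots,n$, all of which belong to every standpoint. Give precisification $0$ an interpretation with core $\theta$, and give precisification $j\geq1$ one with core $\nu_j$. We have $\nu_j\leq\theta$, and modal formulas have the same value everywhere. Hence
\begin{equation}\label{eq:mono}
\text{every formula that holds at $0$ in $M$ holds at every precisification of $M$.}
\end{equation}

\emph{Part 1.} Suppose that $M'$ is a $\C$-structure with $\Th(M')=\Th(M)$. As $b\in\eta(U)\subseteq\theta(U)$, the formula $\Box_*(U\lhd\{b\})$ is not in this theory. So some interpretation of $M'$ has a choice function $\lambda$ on $\Val$ with $b\in\lambda(U)$.

For every $X\subseteq\Val$, the formula $\Box_*(X\tw\theta(X\cap V_n))$ holds in $M$, and hence in $M'$. The formula $\Diamond_*\bigwedge_{X\subseteq\Val}(X\tw\lambda(X))$ holds in $M'$, and hence in $M$, where by \eqref{eq:mono} it has a witness $j\geq1$. Therefore
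\[\nu_j(X\cap V_n)\subseteq\lambda(X)\subseteq\theta(X\cap V_n)\qquad\text{for all }X\subseteq\Val.\]
Applying this to singletons shows that the core of the interpretation is $\lambda|_{V_n}$. So $\lambda|_{V_n}\in\C$, and by heredity $\lambda|_{U\cup B_j}\in\C$. By the display and (P1), this last function lies between $\nu^{j}$ and $\mu^{j}$. It chooses $b$ from $U$, which contradicts (O2).

\emph{Part 2.} Let $\Phi\Rightarrow\Psi$ be sound for $\C$ and of weight less than $n$. Let $h$ be a substitution that yields an instance over our vocabulary, and suppose that $M$ satisfies $h(\Phi)$. Let $F$ be the set of conditionals occurring in $\Phi$ before the substitution. Since $|F|<n$, (P2) gives an index $j$ such that
\begin{equation}\label{eq:j}
\rho_j(X\cap V_n)=\eta(X\cap V_n)\subseteq\theta(X\cap V_n)\qquad\text{for every conditional }X\tw Y\text{ in }F.
\end{equation}

We obtain a structure $N$ from $M$ in two steps. First, replace the interpretation at $0$ by one with core $\rho_j$. Second, add a fresh atom $p_\xi$ for each placeholder $\xi$ of the postulate. At precisification $i$, make $p_\xi$ true in all states if $M,i\Vdash h(\xi)$, and false in all states otherwise. The second step changes neither the isomorphism type of any core nor the truth of conditionals over the old atoms. So $N$ is a $\C$-structure over a finite vocabulary.

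Let $h'(\xi)=(\top\tw p_\xi)$. We evaluate patterns in $M$ through $h$, and in $N$ through $h'$. By construction, each placeholder holds at the same precisifications in both structures. We claim that every pattern $\chi$ other than a sharpening has the following properties.
\begin{itemize}
\item[(a)] If $N,i\Vdash\chi$ with $i\geq1$, then $M,i\Vdash\chi$. If $N,0\Vdash\chi$, then $M,j\Vdash\chi$.
\item[(b)] If $N\Vdash\chi$, then $M\Vdash\chi$.
\item[(c)] If all conditionals of $\chi$ are in $F$, then $M,i\Vdash\chi$ implies $N,i\Vdash\chi$, for $0\leq i\leq n$.
\end{itemize}
We prove these together by induction on $\chi$.
\begin{itemize}
\item For a placeholder, all three hold by construction, using \eqref{eq:mono} for the second half of (a).
\item For a conditional, the two structures agree at every $i\geq1$. The second half of (a) follows from $\nu_j\leq\rho_j$. Property (b) follows from (P3), and (c) at $i=0$ follows from \eqref{eq:j}.
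\item The case of a conjunction is immediate.
\item If $\Box_s\chi'$ holds somewhere in $N$, then $N\Vdash\chi'$. By (b) for $\chi'$ we have $M\Vdash\chi'$, so $\Box_s\chi'$ holds everywhere in $M$. This gives (a) and (b).
\item If $\Diamond_s\chi'$ holds somewhere in $N$, then so does $\chi'$. By (a) for $\chi'$, the pattern $\chi'$ holds somewhere in $M$, so $\Diamond_s\chi'$ holds everywhere in $M$. This gives (a) and (b).
\item For both modalities, (c) follows from (c) for $\chi'$, since $M$ and $N$ have the same $\Pi$ and $\sigma$.
\end{itemize}

All sharpenings hold in both structures. So by (c), $N$ satisfies $h'(\Phi)$. By soundness, $N$ satisfies $h'(\psi)$ for some $\psi\in\Psi$. By (b), or trivially if $\psi$ is a sharpening, $M$ satisfies $h(\psi)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dich}}]
If (1) holds, then every preferential standpoint structure is a $\C$-structure. So (2) follows from Theorem~\ref{thm:rep}(1), as Figure~\ref{fig:base} consists of finitely many schemes. Finitely many schemes give postulates of bounded weight, so (2) implies (3).

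Suppose that (3) holds, with all weights less than some $n\geq2$. The postulates characterise $\C$ over every finite vocabulary, so each of them is sound for $\C$. If (1) failed, Lemma~\ref{lem:obs} would give an obstruction. Over a large enough finite vocabulary, Lemma~\ref{lem:blow} would then give a set that satisfies all the postulates and is not the theory of a $\C$-structure. This contradicts (3).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:classes}}]
By Lemma~\ref{lem:choice}, an interpretation is disjunctive iff its core $\lambda$ satisfies
\[\lambda(X)\subseteq\lambda(X\cup Y)\quad\text{or}\quad\lambda(Y)\subseteq\lambda(X\cup Y)\]
for all $X$ and $Y$. It is negation rational iff this holds for all disjoint $X$ and $Y$. The cores of injective interpretations are, up to isomorphism, the functions that choose the minimal elements of a finite strict partial order. Each of these three classes is hereditary and contains the ranked choice functions, and the same is true of the ranked class itself.

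None of the four classes contains every proper choice function. On $\{1,2,3,4\}$, take the minimal elements of the order in which only $1<4$ and $2<3$. This violates the displayed condition for $X=\{1,3\}$ and $Y=\{2,4\}$. The function $\mu$ of Example~\ref{ex:three} is not given by a partial order, since it chooses $b$ from $\{a,b\}$ and from $\{u,b\}$ but not from $\{a,u,b\}$. The theory of a structure depends on its interpretations only through their cores, so Theorem~\ref{thm:dich} applies in all four cases.
\end{proof}

\subsection{Section \ref{sub:exact}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
The postulates in Theorem~\ref{thm:rep}(3) are sound for $\mathcal{R}$ by Lemma~\ref{lem:sound}. Their weight is at most $\max(2,2^m-2)=2^m-2$. This proves the ``if'' direction of part~1.

Take $V=\{a,u,b\}$, $\mu$ and $\nu$ from Example~\ref{ex:three}. Let $U=\{u,b\}$, and let $\rho(X)=X$ for all $X$. We check that this is an obstruction for $\mathcal{R}$. We have $\nu\leq\mu\leq\rho$. Condition (O1) holds because $\nu$ and $\rho$ are ranked, and (O3) and (O4) are immediate. For (O2), let $\lambda$ be ranked with $\nu\leq\lambda$ and $b\in\lambda(U)$. Then the rank of $b$ is at most that of $u$, and $u\in\nu(V)\subseteq\lambda(V)$. Hence $b\in\lambda(V)$, and so $\lambda\not\leq\mu$.

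For $2\leq n\leq2^m-2$ we have $|U|+n\,|V\setminus U|=n+2\leq2^m$, so Lemma~\ref{lem:blow} provides $M_n$ over our vocabulary. Taking $n=2^m-2$ proves the ``only if'' direction of part~1.

For part~2, the set $\Th(M_n)$ is preferentially closed by Lemma~\ref{lem:sound}. It satisfies \DRM{} and \Wit{n-1}, since these are sound for $\mathcal{R}$ and have weight less than $n$. In the notation of the proof of Lemma~\ref{lem:blow}, write $B_i=\{a_i\}$. Consider the instance of \Wit{n} with $s=*$, $k=n$, $l=0$, $\alpha_i=\{a_i\}$, $\gamma=U$ and $\beta=\{b\}$. By (P1) we have $b\notin\theta(U\cup\{a_i\})$, so by \eqref{eq:mono} its premises hold in $M_n$. Its first conclusion fails because $b\in\theta(U)$. Finally, $u\in\nu_j(U\cup\{a_j\})$, so $\{a_j\}\lhd U$ fails at precisification $j$, and by \eqref{eq:mono} also at $0$. Hence $\bigwedge_{i=1}^n(\{a_i\}\lhd U)$ holds at no precisification, and the second conclusion fails too.
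\end{proof}

\end{document}
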